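# How Many Distilled Policies an Ensemble Needs: Sharp Generalisation Rates in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilling a trained agent into an ensemble of fresh networks can improve its return in unseen environments. Weltevrede et al. (2025) explained this with a bound of the form $C\kappa+C'/\sqrt N$ on the optimality gap. Here $N$ is the ensemble size and $\kappa$ measures how well a finite training subgroup covers a symmetry group. Their constants depend on the dataset, and they assume that the random student is stable. In this paper, we improve the bound to $C(\kappa^2+\kappa/\sqrt N)$, with $C$ independent of the dataset and without requiring a subgroup. For deep ReLU networks and $k$-dimensional orbits, we obtain $\kappa^{k+1}+\kappa^{3/2}/\sqrt N$. All these exponents are optimal. We then remove the assumption on the student. If the fully invariant limiting policy is stable, an ensemble of size $C\log(1/\kappa)$ attains these rates. This size is also necessary: for $N=o(\log(1/\kappa))$, the expected gap can decay more slowly than every power of $\kappa$, and we determine its exact logarithmic asymptotics.

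## 1 Introduction

Reinforcement learning (RL) agents are often deployed in situations that differ from those they were trained in. Zero-shot policy transfer (ZSPT; Kirk et al., 2023) models this by training on one set of *contexts* and testing on another. Lyle et al. (2022) observed that copying a trained policy into a new network, known as *policy distillation*, can raise its test return.

Weltevrede et al. (2025) analysed this effect when the optimal policy is invariant under a group $G$ and the training contexts exhibit only a finite subgroup. Their main theorem suggests using larger ensembles and larger subgroups. However, it does not say how much either is worth, because its constants change with the subgroup. It also excludes ReLU networks, which their experiments use. Finally, it assumes a small Lipschitz constant for the trained student. That constant is random, and it depends on the student's behaviour in states that the data never reach.

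In this paper, we determine how the optimality gap depends on the data and on the ensemble size in the same infinite width model. Our analysis separates two effects. On the states visited by the optimal policy, more data reduces both the bias and the initialisation noise. In directions leading away from those states, the noise persists however much on-policy data is added, and it has to be averaged out. Our contributions are:

- We prove the bound $\kappa^2+\kappa/\sqrt N$ for networks with Lipschitz parameter derivatives, with explicit constants that do not depend on the dataset. For smoothness $r$, it becomes $\kappa^{2r}+\kappa^r/\sqrt N$. For deep ReLU networks, it is $\kappa^{k+1}+\kappa^{3/2}/\sqrt N$ (Theorem 1).
- We replace the assumption on the random student by a condition on one deterministic policy, and show that $N\ge C\log(1/\kappa)$ then suffices (Theorem 2).
- We prove matching lower bounds, both for the rates and for the ensemble size (Theorem 3).

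## 2 Background

We consider a contextual Markov decision process (CMDP) with a closed state space $S\subset\mathbb R^d$, actions in $\mathbb R$, transitions $T$, rewards $R$ and discount factor $\gamma\in[0,1)$. The context is a component of the state that stays fixed during an episode. Throughout, the CMDP is $(L_T,L_R)$-Lipschitz:

$$
\begin{aligned}
\mathcal W_1\big(T(\cdot|x,a),T(\cdot|y,a')\big)&\le L_T(|x-y|+|a-a'|),\\
|R(x,a)-R(y,a')|&\le L_R(|x-y|+|a-a'|).
\end{aligned}
$$

Let $J^\pi$ be the discounted return in the testing contexts, $\pi^*$ a deterministic optimal policy, and $d^*$ its normalised discounted state distribution in those contexts. We write $\mathrm{Gap}(\pi)=J^{\pi^*}-J^\pi$.

### 2.1 Policy distillation

A student minimises the squared difference between its actions and those of a teacher on a finite set of states $D$. We assume that the teacher agrees with $\pi^*$ on $D$, and assume nothing about it elsewhere.

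### 2.2 Symmetry groups

We identify the compact symmetry group $G$ with its image in the orthogonal group $O(d)$. Each orbit is a compact smooth submanifold with a unique invariant probability measure. Gerken and Kessel (2024) measure the discrepancy of a finite subgroup $B\le G$ by

$$\kappa_B=\max_{g\in G}\min_{b\in B}\|g-b\|_{op}.$$

### 2.3 Ensembles in the infinite width limit

An infinitely wide network is described by its neural tangent kernel (NTK) $\Theta$ and its covariance at initialisation $\mathcal K$ (Jacot et al., 2018). Both are defined on a $G$-invariant set $U\supset S$. Let $\mathcal H$ and $\mathcal H_{\mathcal K}$ be their reproducing kernel Hilbert spaces (RKHSs), with norms $\|\cdot\|_{\mathcal H}$ and $\|\cdot\|_{\mathcal K}$. Put $\phi(x)=\Theta(\cdot,x)$ and

$$I_Du=\Theta(\cdot,D)\,\Theta(D,D)^{-1}u(D).$$

A member initialised at the function $f_i$ converges to $f_i+I_D(\pi^*-f_i)$ (Lee et al., 2019). The average of $N$ independent members is therefore

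$$\hat\pi=I_D\pi^*+\frac{Z}{\sqrt N},\qquad Z=f-I_Df,\qquad f\sim\mathcal{GP}(0,\mathcal K).\tag{1}$$

This is the student of Weltevrede et al. (2025). We take $\Theta$ and the paths of $f$ to be continuous. As in their proof, the Gram matrices are invertible and $\Theta(gx,gy)=\Theta(x,y)$. We also assume that $c_0^2\Theta-\mathcal K$ is positive semidefinite for some $c_0$. This holds whenever the linear output layer is trained.

## 3 Related work

The closest result is Theorem 1 of Weltevrede et al. (2025). If $\hat\pi$ is $L$-Lipschitz and $\gamma L_T(1+L)<1$, it states that, with probability at least $1-\epsilon$,

$$\mathrm{Gap}(\hat\pi)\le\frac{L_R}{(1-\gamma)(1-\gamma L_T(1+L))}\Big(\kappa_B\bar C_\Theta+\frac{\bar C_\Sigma(\epsilon)}{\sqrt N}\Big).\tag{2}$$

Both constants depend on $D$. In particular, $\bar C_\Sigma$ contains the standard deviation of $Z$, which is not estimated. The proof combines the first-order invariance bound of Gerken and Kessel (2024) with an imitation bound of Maran et al. (2023). Weltevrede et al. (2026) carry this invariance argument over to offline RL.

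Other work studies exact equivariance of finite-width ensembles (Nordenfors and Flinth, 2024) and augmentation by subsets of a group (Tahmasebi et al., 2026; Klintebäck et al., 2026). Chen et al. (2024) show that the limited smoothness of the random initial function can harm NTK regression. These papers do not consider the return of a policy.

Several of our tools come from approximation theory. Lemma 1 is a standard estimate for functions with many zeros (Narcowich et al., 2005; Fuselier and Wright, 2012). Lemma 2 applies the rate-doubling argument of Schaback (1999). For the general theory of such *superconvergence*, see Karvonen et al. (2025), Wenzel (2026) and Hangelbroek et al. (2026). It requires a compatibility condition between the target and the kernel. We derive that condition from the symmetry, for both the teacher and the initialisation noise. Our lower bounds on the imitation error use the bump functions of Bakhvalov (1959).

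Maran et al. (2023) show that an expanding policy gives only a Hölder relation between imitation error and return. Simchowitz et al. (2025) show that expert data can fail to determine stability in directions leading away from the data. We use both ideas to quantify the instability caused by random initialisation.

## 4 Generalisation through invariance

We use the generalisation through invariance ZSPT (GTI-ZSPT) setting of Weltevrede et al. (2025), but allow more general datasets.

**Definition 1 (GTI-ZSPT with a cover).** *The optimal policy visits only states in $X=G\bar S\subset S$, for a finite set $\bar S$. It takes a constant value $a_j^*$ on each of the distinct orbits $O_j$ that make up $X$. A finite dataset $D\subset X$ is a $\kappa$-cover, for $0<\kappa\le2$, if every $x\in X$ is within distance $\kappa|x|$ of $D$.*

The original dataset $B\bar S$ is a $\kappa_B$-cover. The extra generality matters already for rotations of $\mathbb R^3$. By the classification of the finite subgroups of $SO(3)$, the discrepancy $\kappa_B$ is bounded away from zero there, whereas $\kappa$-covers exist for every $\kappa$.

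**Definition 2 (Limiting policy).** *Let $\sigma_j$ be the invariant probability measure on $O_j$. Set $\mu_j=\int\phi\,d\sigma_j$ and $\Gamma_{ij}=\langle\mu_i,\mu_j\rangle_{\mathcal H}$. For a solution $w$ of $\Gamma w=a^*$, the limiting policy is $\pi_G=\sum_jw_j\mu_j$.*

Each $\mu_j$ is invariant and equals $\Gamma_{ij}$ on $O_i$. Hence $\pi_G=\pi^*$ on $X$. It is the infinite ensemble trained on all of $X$, and it does not depend on $D$ or $N$.

We assume that $w$ exists. This is automatic if $\mathcal H$ is dense in the continuous functions on $X$, since the $\mu_j$ are then linearly independent. It is also necessary for learning. If it fails, some $v\in\ker\Gamma$ has $v\cdot a^*\neq0$, and then $\sum_jv_j\int(\pi^*-I_D\pi^*)\,d\sigma_j=v\cdot a^*$ for every $D$.

For $r=n+\alpha$ with $n\in\mathbb N_0$ and $\alpha\in(0,1]$, let $\mathcal C^r$ be the space of functions with $\alpha$-Hölder derivatives of order $n$. Let $H^t$ denote a Sobolev space, and put $\hat x=(x,1)/|(x,1)|\in\mathbb S^d$.

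**Definition 3 (Smoothness classes).** *We consider two cases, each with a pair of exponents $(p,q)$.*

- ***Hölder case** $(\mathrm H_r)$, with $r>0$. Restriction is a bounded map $\mathcal H\to\mathcal C^r(X)$. We set $(p,q)=(2r,\,r)$.*
- ***Sobolev case** $(\mathrm S_r)$, with $r\in\{\frac12,\frac32,\dots\}$. For a smooth positive radial function $m$,*
$$\Theta(x,y)=m(x)m(y)\,\vartheta(\hat x\cdot\hat y),\qquad \mathcal K(x,y)=m(x)m(y)\,\vartheta_{\mathcal K}(\hat x\cdot\hat y),$$
*where $\vartheta$ and $\vartheta_{\mathcal K}$ have the RKHSs $H^{d/2+r}(\mathbb S^d)$ and $H^{d/2+r+1}(\mathbb S^d)$, up to equivalent norms. Moreover, $S$ is compact, the smallest orbit dimension is $k\ge1$, and $d^*$ has a density in $L^2(\sigma_j)$ on each orbit. We set $(p,q)=(2r+k,\,r+1)$.*

The proof of (2) uses that $\nabla_\theta\pi_\theta(x)$ is Lipschitz in $x$. We read this assumption with a square-integrable Lipschitz constant. Since $\|\phi(x)-\phi(y)\|_{\mathcal H}^2=\mathbb E|\nabla_\theta\pi_\theta(x)-\nabla_\theta\pi_\theta(y)|^2$, the map $\phi$ is then Lipschitz and $(\mathrm H_1)$ holds.

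**Example.** Holzmüller and Schölpple (2026), extending Bietti and Bach (2021), identify the RKHSs of fully connected networks on $\mathbb S^d$. With at least two hidden layers, these are $H^{d/2+s-1/2}$ for the NTK and $H^{d/2+s+1/2}$ for the covariance, where $s=1$ for ReLU and $s=2$ for the standard ELU. By homogeneity, a deep ReLU network with biases in its first layer only has the kernels of $(\mathrm S_{1/2})$, with $m(x)=|(x,1)|$. A deep ELU network with input $\hat x$ has those of $(\mathrm S_{3/2})$, with $m=1$. In the rotationally symmetric reacher of Weltevrede et al. (2025), the orbits are circles, so $k=1$.

From here on, $C$ and $c$ denote positive constants that may depend on the architecture, the CMDP, $G$, $X$ and, under $(\mathrm S_r)$, the $L^2$ norms of the densities. **They do not depend on $D$, $\kappa$, $N$ or $\epsilon$.**

### 4.1 Bounding the performance

**Theorem 1.** *Assume $(\mathrm H_r)$ or $(\mathrm S_r)$, and let $D$ be a $\kappa$-cover. With probability at least $1-\epsilon$,*

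$$\mathcal E:=\mathbb E_{x\sim d^*}|\hat\pi(x)-\pi^*(x)|\le C\Big(\kappa^p+\kappa^q\sqrt{\frac{\log(2/\epsilon)}N}\Big).\tag{3}$$

*On this event, if $\hat\pi$ is $L$-Lipschitz and $\gamma L_T(1+L)<1$, then*

$$\mathrm{Gap}(\hat\pi)\le\frac{C\,L_R}{(1-\gamma)(1-\gamma L_T(1+L))}\Big(\kappa^p+\kappa^q\sqrt{\frac{\log(2/\epsilon)}N}\Big).$$

*If $\phi$ is $L_\phi$-Lipschitz on $X$ and $s_{\max}=\max_X|x|$, the right side of (3) can be replaced by*

$$\|w\|_1(L_\phi s_{\max}\kappa)^2+2c_0L_\phi s_{\max}\kappa\sqrt{\log(2/\epsilon)/N}.$$

*Proof outline.* The bias and the noise both vanish on $D$, which gives each a factor $\kappa^r$. The target $\pi_G$ is an average of features over orbits, which gives the bias a second such factor. Under $(\mathrm S_r)$, both estimates for the bias improve in $L^2$, and differentiating along the group action gives the noise a further factor $\kappa$. Appendix B contains the full proof. ∎

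### 4.2 Removing the assumption on the student

The Lipschitz assumption in (2) hides part of the role of the ensemble. Since $\hat\pi=\pi^*$ on $D$, that assumption alone gives $\mathcal E\le Ls_{\max}\kappa$ for every $N$. However, the increments of $\hat\pi$ are Gaussian, so any fixed Lipschitz bound fails with positive probability unless they are degenerate. The next theorem assumes nothing about the student.

Put $\ell=\log(1/\kappa)$, and let $L_G$ be the Lipschitz constant of $\pi_G$ on $S$.

**Theorem 2.** *Let $S$ be compact and the rewards bounded. Assume either $(\mathrm S_r)$, or $(\mathrm H_r)$ with $\phi$ Lipschitz on $S$. Then $L_G<\infty$, and the following hold for all $\kappa$-covers with $\kappa\le\frac12$.*

*(a) Suppose that $\gamma L_T(1+L_G)<1$. If $N\ge C\ell$, then*

$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le C\big(\kappa^p+\kappa^q/\sqrt N\big).$$

*If $N\ge C(\ell+\log(2/\epsilon))$, then with probability at least $1-\epsilon$, every deterministic policy $\pi$ satisfies*

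$$\mathrm{Gap}(\pi)\le C\Big(\kappa^p+\kappa^q\sqrt{\log(2/\epsilon)/N}+\sup_S|\pi-\hat\pi|\Big).$$

*(b) Let $0<\gamma<1$, with no condition on $L_G$. As $\ell/N\to\infty$,*

$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le\gamma^{(2q-o(1))\,\ell/\log(\ell/N)}.$$

*Proof outline.* By chaining, the slope of the student is at most about $L_G+C\sqrt{\ell/N}$, apart from an additive error of the order of (3). Such an approximate Lipschitz bound suffices to compare its trajectories with optimal ones. Appendix C contains the full proof. ∎

The condition in (a) follows from the earlier assumption in the limit of dense data. Suppose that $\hat\pi$ is $L$-Lipschitz with probability above $\frac12$ along a sequence with $\kappa\to0$. Because $Z$ and $-Z$ have the same law, $I_D\pi^*$ is an average of two $L$-Lipschitz functions. It converges to $\pi_G$ by Lemma 2, so $L_G\le L$.

### 4.3 Matching lower bounds

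**Theorem 3.** *Fix $\gamma\in[0,1)$, $k\ge1$, $C_0>0$, and any architecture on $\mathbb R^{k+2}$ with the kernels of $(\mathrm S_r)$. There is a CMDP with $G=SO(k+1)$ that satisfies the assumptions of Theorem 2, including $\gamma L_T(1+L_G)<1$, and has the following properties. They hold for all sufficiently small $\kappa$ and all $\kappa$-covers with $|D|\le C_0\kappa^{-k}$.*

*(a) For every $N$, we have $\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c\big(\kappa^p+\kappa^q/\sqrt N\big)$.*

*(b) If $\gamma>0$ and $\ell/N\to\infty$, then*

$$\mathbb E\,\mathrm{Gap}(\hat\pi)=\gamma^{(2q+o(1))\,\ell/\log(\ell/N)}=\kappa^{o(1)}.$$

*The exponents of the Hölder case are optimal as well:*

*(c) For each $r\ge1$, there are an architecture in $(\mathrm H_r)$ and a CMDP with $G=SO(2)$, satisfying the same assumptions, such that for the cyclic subgroups of large order $2^j$ and every $N$,*

$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c\big(\kappa^{2r}\ell^{-4}+\kappa^r\ell^{-2}/\sqrt N\big).$$

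*Proof outline.* Parts (a) and (c) test the student against functions that vanish on $D$. For (b), we isolate a component of the initialisation that vanishes on all of $X$. Training does not change this component, and when it is large it amplifies the student's error at each step. Appendix D contains the full proof. ∎

The proofs of (a) and (c) use only the first reward. They therefore also bound $\mathbb E\,\mathcal E$ from below, and they apply at $\gamma=0$, where the stability condition of Theorem 1 is void.

For deep ReLU networks trained on $n$ equally spaced planar rotations, $\kappa\asymp1/n$. For CMDPs that satisfy the assumptions of Theorem 2(a), the best possible guarantees are:

| Ensemble size | Expected optimality gap |
|---|---|
| $N=o(\log n)$ | $n^{-(3+o(1))\log(1/\gamma)/\log((\log n)/N)}$ |
| $C\log n\le N\le n$ | of order $n^{-3/2}N^{-1/2}$ |
| $N\ge n$ | of order $n^{-2}$ |

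We draw two conclusions:

1. A logarithmic ensemble is needed before more on-policy data is guaranteed to reduce the expected gap at a polynomial rate.
2. Further members improve the rate until $N\asymp\kappa^{-2(p-q)}$. For ReLU networks and planar rotations, this is about one member per training context.

## 5 Discussion and limitations

Like the theorem they improve, our results concern scalar policies, finitely many orbits, and infinitely wide networks trained to convergence. The constants depend on the orbits. The last inequality of Theorem 2(a) lets any uniform approximation of (1) by finite networks be substituted directly, but we do not prove such an approximation here.

The lower bounds hold for particular CMDPs, and other environments may be more forgiving. Theorem 3(b) concerns the expected gap, and its proof relies on rare initialisations. It does not say that a typical single network fails. We have not run experiments.

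## 6 Conclusion

We have determined optimal rates for ensembles of distilled policies in the GTI-ZSPT setting. Covering the symmetry group more finely reduces the bias faster than previously shown, and it also reduces the initialisation noise along optimal trajectories. The ensemble has the further task of keeping the student stable away from those trajectories. For this, a size logarithmic in $1/\kappa$ is necessary and sufficient.

## A Extended background

### A.1 Kernels

On $\mathcal H$, the map $I_D$ is the orthogonal projection onto $\mathrm{span}\,\phi(D)$. Let $I_X$ be the orthogonal projection onto $V_X=\overline{\mathrm{span}}\,\phi(X)$. Then $I_Xu$ is the function of least norm that agrees with $u$ on $X$. Note that $\pi_G\in V_X$.

Since $c_0^2\Theta-\mathcal K$ is positive semidefinite, $\|u\|_{\mathcal H}\le c_0\|u\|_{\mathcal K}$ (Aronszajn, 1950). If $\Phi$ is a finite linear combination of point evaluations, the standard deviation of $\Phi(f)$ is the dual norm of $\Phi$ on $\mathcal H_{\mathcal K}$. Therefore

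$$\mathrm{sd}\,\Phi(Z)=\sup_{\|u\|_{\mathcal K}\le1}|\Phi(u-I_Du)|.\tag{4}$$

### A.2 Sobolev spaces

Under $(\mathrm S_r)$, take $U$ to be an open ball centred at the origin that contains $S$. The map $x\mapsto\hat x$ is a diffeomorphism from $\bar U$ onto a spherical cap. Hence, with equivalent norms,

$$\mathcal H=H^{d/2+r}(U),\qquad\mathcal H_{\mathcal K}=H^{d/2+r+1}(U).$$

By Sobolev embedding, $\mathcal H\subset\mathcal C^r(\bar U)$ and $\mathcal H_{\mathcal K}\subset\mathcal C^{r+1}(\bar U)$. Thus $(\mathrm S_r)$ implies $(\mathrm H_r)$. Moreover, $\phi$ is $\frac12$-Hölder, and it is Lipschitz when $r\ge\frac32$.

Put $k_j=\dim O_j$ and $\tau_j=r+k_j/2\ge1$. For $t>(d-k_j)/2$, restriction $H^t(U)\to H^{t-(d-k_j)/2}(O_j)$ is bounded and has a bounded right inverse (Fuselier and Wright, 2012, Proposition 2). The orbits are disjoint, so these right inverses can be combined using cut-off functions. This gives

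$$\|I_Xv\|_{\mathcal H}\asymp\sum_j\|v\|_{H^{\tau_j}(O_j)}\qquad(v\in\mathcal H).\tag{5}$$

### A.3 Gaussian suprema

Let $W$ be a continuous centred Gaussian process on a subset of $\mathbb R^n$ of diameter at most $\delta$. Suppose that $\mathrm{sd}\,W_t\le v$ and $\mathrm{sd}(W_t-W_{t'})\le Kv(|t-t'|/\delta)^{1/2}$, with $K\ge2$. For $\varepsilon\le2$, the index set is covered by $(C_nK/\varepsilon)^{2n}$ balls of radius $\varepsilon v$ in the canonical metric. Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1) then give

$$\mathbb P\big(\sup|W|>C_nv\sqrt{\log K+u}\big)\le e^{-u}\qquad(u\ge0).\tag{6}$$

## B Proof of Theorem 1

### B.1 Error of the ensemble on the optimal states

**Lemma 1.** *If $u\in\mathcal H$ vanishes on a $\kappa$-cover $D$, then $\sup_X|u|\le C\kappa^r\|u\|_{\mathcal H}$. Under $(\mathrm S_r)$, also $\|u\|_{L^2(\sigma_j)}\le C\kappa^{\tau_j}\|u\|_{\mathcal H}$.*

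*Proof.* Since $\Theta$ is bounded on $X\times X$, we may assume that $\kappa$ is small. Then $D$ contains every zero-dimensional orbit.

Cover each remaining orbit, with bounded overlap, by balls $\Omega$ of radius $M\kappa$ in the charts of a fixed finite atlas. For $M$ large, every point of $\Omega$ is within $C\kappa$ of $D\cap\Omega$, with $C$ independent of $M$. A polynomial $P$ of bounded degree satisfies $\sup_\Omega|\nabla P|\le C(M\kappa)^{-1}\sup_\Omega|P|$. We can therefore fix $M$ so that $\sup_\Omega|P|\le2\max_{D\cap\Omega}|P|$. As $u$ vanishes on $D$, it follows that

$$\sup_\Omega|u|\le3\inf_P\sup_\Omega|u-P|.$$

Taylor's theorem bounds the infimum by $C\kappa^r\|u\|_{\mathcal C^r}$, which proves the first claim.

Under $(\mathrm S_r)$, we have $\tau_j>k_j/2$. The Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling bound the infimum by $C\kappa^{\tau_j-k_j/2}|u|_{H^{\tau_j}(\Omega)}$, where $|\cdot|_{H^{\tau_j}}$ is the top-order seminorm. Square this bound, multiply by the volume of $\Omega$, and sum over the balls. Bounded overlap and (5) give the second claim. ∎

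We now bound the bias $e=\pi_G-I_D\pi^*=\pi_G-I_D\pi_G$.

**Lemma 2.** *We have $\|e\|_{\mathcal H}\le C\kappa^{p/2}$, $\sup_X|e|\le C\kappa^{2r}$ and $\mathbb E_{d^*}|e|\le C\kappa^p$.*

*Proof.* The function $e$ vanishes on $D$ and is orthogonal to $I_D\pi_G$. Hence

$$\|e\|_{\mathcal H}^2=\langle e,\pi_G\rangle_{\mathcal H}=\sum_jw_j\int e\,d\sigma_j.\tag{7}$$

By Lemma 1, the right side is at most $C\kappa^r\|e\|_{\mathcal H}$. Thus $\|e\|_{\mathcal H}\le C\kappa^r$, and a second use of Lemma 1 gives $\sup_X|e|\le C\kappa^{2r}$. This settles the Hölder case.

Under $(\mathrm S_r)$, use the $L^2$ estimate in both steps. It gives $\|e\|_{\mathcal H}\le C\kappa^{r+k/2}$ and then $\|e\|_{L^2(\sigma_j)}\le C\kappa^{2r+k}$. The Cauchy–Schwarz inequality with the density of $d^*$ completes the proof. ∎

To bound the noise, we show that the extra derivative in $\mathcal H_{\mathcal K}$ can be used inside the NTK inner product. This step relies on the invariance of $\Theta$.

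**Lemma 3.** *Under $(\mathrm S_r)$, for all $u\in\mathcal H_{\mathcal K}$ and $v\in\mathcal H$,*

$$|\langle I_Xu,v\rangle_{\mathcal H}|\le C\|u\|_{\mathcal K}\sum_j\|v\|_{H^{\tau_j-1}(O_j)}.$$

*Proof.* The action $(gu)(x)=u(g^{-1}x)$ is a continuous orthogonal representation of $G$ on $\mathcal H$ and on each $L^2(\sigma_j)$. Let $(Y_i)$ be an orthonormal basis of the Lie algebra of $G$ for the Frobenius inner product. The Casimir operator $-\sum_iY_i^2$ acts as a nonnegative scalar on each irreducible representation. Define

$$\Lambda=\Big(1-\sum_iY_i^2\Big)^{1/2}$$

through the isotypic decomposition. We use three properties of $\Lambda$.

First, $\Lambda^{-1}$ commutes with every bounded equivariant map. In particular, it commutes with $I_X$ and with restriction to $O_j$.

Second, on $\bar U$ each $Y_i$ is a smooth vector field. For $u\in C^\infty(\bar U)$, skew-symmetry gives

$$\|\Lambda u\|_{\mathcal H}^2=\|u\|_{\mathcal H}^2+\sum_i\|Y_iu\|_{\mathcal H}^2\le C\|u\|_{\mathcal K}^2.$$

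By density and the closedness of $\Lambda$, this bound extends to all of $\mathcal H_{\mathcal K}$.

Third, the $Y_i$ span the tangent spaces of $O_j$. So $\Lambda^2\ge1$ is a self-adjoint elliptic operator of order two on this closed manifold. Consequently, $\|\Lambda^tv\|_{L^2(\sigma_j)}\asymp\|v\|_{H^t(O_j)}$ for $t\ge0$.

The first and third properties, together with (5), give

$$\|\Lambda^{-1}I_Xv\|_{\mathcal H}\le C\sum_j\|\Lambda^{-1}v\|_{H^{\tau_j}(O_j)}\le C\sum_j\|v\|_{H^{\tau_j-1}(O_j)}.$$

Finally, $\langle I_Xu,v\rangle_{\mathcal H}=\langle\Lambda u,\Lambda^{-1}I_Xv\rangle_{\mathcal H}$, so the second property finishes the proof. ∎

**Lemma 4.** *We have $\sup_{x\in X}\mathrm{sd}\,Z(x)\le C\kappa^q$. Under $(\mathrm S_r)$, also*

$$\|(I_X-I_D)u\|_{\mathcal H}\le C\kappa\|u\|_{\mathcal K}.\tag{8}$$

*Proof.* In the Hölder case, apply Lemma 1 to $u-I_Du$, whose norm is at most $c_0\|u\|_{\mathcal K}$, and use (4).

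Under $(\mathrm S_r)$, let $v=(I_X-I_D)u$. It vanishes on $D$, so $\|v\|_{\mathcal H}^2=\langle I_Xu,v\rangle_{\mathcal H}$. By interpolation of Sobolev norms and Lemma 1,

$$\|v\|_{H^{\tau_j-1}(O_j)}\le C\|v\|_{L^2(\sigma_j)}^{1/\tau_j}\|v\|_{H^{\tau_j}(O_j)}^{1-1/\tau_j}\le C\kappa\|v\|_{\mathcal H}.$$

Lemma 3 now gives (8). On $X$ we have $u-I_Du=v$, and $|v|\le C\kappa^{r+1}\|u\|_{\mathcal K}$ there by Lemma 1. The claim follows from (4). ∎

### B.2 Performance during testing

The next lemma extends the bound of Maran et al. (2023) to policies that are only approximately Lipschitz.

**Lemma 5.** *Suppose that $\Delta\ge0$ and*

$$|\pi(x)-\pi^*(y)|\le L|x-y|+\Delta(y)\qquad(x\in S,\ y\in X).$$

*Let $\lambda\ge L_T(1+L)$ and $\bar\Delta=\mathbb E_{d^*}\Delta$. If $\gamma\lambda<1$, then*

$$\mathrm{Gap}(\pi)\le\frac{L_R\bar\Delta}{(1-\gamma)(1-\gamma\lambda)}.\tag{9}$$

*If $|R|\le R_{\max}$, then for any such $\lambda$ and any integer $n\ge0$,*

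$$\mathrm{Gap}(\pi)\le\frac{L_R\bar\Delta}{1-\gamma}\sum_{t<n}(\gamma\lambda)^t+\frac{2R_{\max}\gamma^n}{1-\gamma}.\tag{10}$$

*Proof.* Run $x_t$ under $\pi$ and $y_t\in X$ under $\pi^*$ from the same initial state. Couple each transition optimally, which can be done measurably (Villani, 2009, Corollary 5.22). Put

$$u_t=\mathbb E\big[|x_t-y_t|+|\pi(x_t)-\pi^*(y_t)|\big],\qquad\Delta_t=\mathbb E\Delta(y_t).$$

Then $u_0\le\Delta_0$ and $\mathbb E|x_{t+1}-y_{t+1}|\le L_Tu_t$, so $u_{t+1}\le\lambda u_t+\Delta_{t+1}$. Hence $u_t\le\sum_{i\le t}\lambda^{t-i}\Delta_i$.

The expected rewards at time $t$ differ by at most $L_Ru_t$, and $\sum_i\gamma^i\Delta_i=\bar\Delta/(1-\gamma)$. Summing over all $t$ gives (9). Summing over $t<n$ and bounding the remaining rewards by $R_{\max}$ gives (10). ∎

**Proof of Theorem 1.** Let $v=C\kappa^q$ be the bound of Lemma 4, and let $F=\mathbb E_{d^*}|Z|$. By Jensen's inequality,

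$$\mathbb E\,e^{F^2/(4v^2)}\le\mathbb E_{x\sim d^*}\mathbb E\,e^{Z(x)^2/(4v^2)}\le\sqrt2.$$

Markov's inequality gives $F\le2v\sqrt{\log(2/\epsilon)}$ with probability at least $1-\epsilon$. Since $\mathcal E\le\mathbb E_{d^*}|e|+F/\sqrt N$, Lemma 2 proves (3). For the return, apply (9) with $\lambda=L_T(1+L)$ and $\Delta=|\hat\pi-\pi^*|$.

If $\phi$ is $L_\phi$-Lipschitz, comparison with the nearest data point proves Lemma 1 with the factor $L_\phi s_{\max}\kappa$. Then (7) gives $\sup_X|e|\le\|w\|_1(L_\phi s_{\max}\kappa)^2$, and we can take $v=c_0L_\phi s_{\max}\kappa$. ∎

## C Proof of Theorem 2

We work under the assumptions of Theorem 2 and put $\rho=\kappa^{q+1/2}$.

### C.1 The ensemble away from the data

**Lemma 6.** *The constant $L_G$ is finite. For all $x,y\in S$ and $\eta>0$,*

$$|I_D\pi^*(x)-I_D\pi^*(y)|\le(L_G+\eta)|x-y|+C\kappa^p/\eta,\tag{11}$$

$$\mathrm{sd}\big(Z(x)-Z(y)\big)\le C\big(|x-y|+\sqrt{\rho|x-y|}\big).\tag{12}$$

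*Proof.* In every case $\phi$ is $\frac12$-Hölder on $S$. Lemma 2 gives

$$|e(x)-e(y)|\le C\kappa^{p/2}|x-y|^{1/2}\le\eta|x-y|+C\kappa^p/\eta,$$

which implies (11). If $\phi$ is Lipschitz, then $L_G<\infty$ because $\pi_G\in\mathcal H$. In that case (12) follows from (4) and $\|u-I_Du\|_{\mathcal H}\le c_0\|u\|_{\mathcal K}$.

The remaining case is $(\mathrm S_{1/2})$, where $\rho=\kappa^2$. We first show that $\phi$ is Lipschitz in a weaker norm. Expand $\vartheta=\sum_n\lambda_nd_nP_n$. Here $d_n\le C(1+n)^{d-1}$ is the dimension of the spherical harmonics of degree $n$, and $P_n$ is the Gegenbauer polynomial with $P_n(1)=1=\max_{[-1,1]}|P_n|$. The RKHS assumption gives $\lambda_n\le C(1+n)^{-d-1}$. Markov's polynomial inequality gives $1-P_n(\hat x\cdot\hat y)\le n^2|\hat x-\hat y|^2/2$. For $t=d/2-1/4$, the addition formula yields

$$
\begin{aligned}
\|\vartheta(\langle\hat x,\cdot\rangle)-\vartheta(\langle\hat y,\cdot\rangle)\|_{H^t(\mathbb S^d)}^2
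&=2\sum_n(1+n)^{2t}\lambda_n^2d_n\big(1-P_n(\hat x\cdot\hat y)\big)\\
&\le C|x-y|^2\sum_n(1+n)^{-3/2}.
\end{aligned}
$$

The same expansion bounds $\|\vartheta(\langle\hat x,\cdot\rangle)\|_{H^t}$. Since $m$ is smooth, $\phi$ is therefore Lipschitz as a map into $H^t(U)$. The trace space of $H^t(U)$ on $O_j$ has the positive order $k_j/2-1/4$, which exceeds $\tau_j-1=(k_j-1)/2$. Applying Lemma 3 with $v=\phi(x)-\phi(y)$ gives

$$|I_Xu(x)-I_Xu(y)|\le C\|u\|_{\mathcal K}|x-y|.\tag{13}$$

For a smooth $u$ that equals $\pi^*$ on $X$, we have $I_Xu=\pi_G$. So $L_G<\infty$.

Now let $\|u\|_{\mathcal K}\le1$, and write $u-I_Du=(u-I_Xu)+(I_X-I_D)u$. The first term is $C$-Lipschitz, by Sobolev embedding and (13). By (8), the increments of the second term are at most $C\kappa|x-y|^{1/2}$. Equation (4) gives (12). ∎

**Lemma 7.** *Let $W$ be a continuous centred Gaussian process on $S$ whose increments satisfy (12).*

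*(i) With probability at least $1-e^{-u}$, for all $x,y\in S$,*
$$|W(x)-W(y)|\le C\sqrt{\ell+u}\,(|x-y|+\rho).$$

*(ii) For each fixed $y\in S$, with probability at least $\frac34$, for all $x\in S$,*
$$|W(x)-W(y)|\le C\sqrt{\log(2+\ell)}\,(|x-y|+\rho).$$

*Proof.* Consider the scales $\rho_i=2^i\rho$ for $i\ge0$, up to the first that exceeds $\mathrm{diam}\,S$. There are at most $C\ell$ of them. Every pair $(x,y)$ has a scale with $|x-y|\le\rho_i\le2(|x-y|+\rho)$.

For (i), apply (6) to $W(x)-W(y)$ on $\{(x,y)\in S^2:|x-y|\le\rho_i\}$. By (12), we can take $v=C\rho_i$ and $K=C/\rho$, so that $\log K\le C\ell$. A union bound over the scales proves (i).

For (ii), use the index set $\{x\in S:|x-y|\le\rho_i\}$. Its diameter is at most $2\rho_i$, and on it $\mathrm{sd}(W(x)-W(x'))\le C\sqrt{\rho_i|x-x'|}$. We can therefore take $v=C\rho_i$ and $K=C$. The union bound now requires only $u=\log(4C\ell)$. ∎

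### C.2 Performance during testing

**Proof of Theorem 2.** By (11) and Lemma 7(i), with probability at least $1-e^{-u}$ the student satisfies the hypothesis of Lemma 5 with

$$L=L_G+\eta+C_1\sqrt{\frac{\ell+u}N},\qquad\Delta=|\hat\pi-\pi^*|+\frac{C\kappa^p}\eta+C_1\rho\sqrt{\frac{\ell+u}N}.\tag{14}$$

For fixed $\eta$ and $u=p\ell$, Lemmas 2 and 4 and the inequality $\kappa\ell\le1$ give

$$\mathbb E\bar\Delta\le C\big(\kappa^p+\kappa^q/\sqrt N\big).\tag{15}$$

With this choice of $u$, the exceptional event contributes at most $C\kappa^p$ to the expected gap, because the rewards are bounded.

(a) Fix $\eta>0$ with $\gamma L_T(1+L_G+2\eta)<1$. If $N\ge C_1^2(\ell+u)/\eta^2$, then $L\le L_G+2\eta$. Taking $u=p\ell$ and combining (9) with (15) proves the bound in expectation.

For the second bound, take $u=\log(2/\epsilon)$ and intersect with the event (3) at level $\epsilon/2$. Note that $\rho\sqrt{\ell+u}\le C\kappa^q\sqrt u$. For a general policy $\pi$, add $\sup_S|\pi-\hat\pi|$ to $\Delta$ in (14), and apply (9).

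(b) Put $Q=\ell/N$, $\eta=1$ and $u=p\ell$. For $Q\ge1$, we can use $\lambda=C\sqrt Q\ge2/\gamma$ in Lemma 5. Then $\sum_{t<n}(\gamma\lambda)^t\le(\gamma\lambda)^n$. Since $p\ge q$, equations (10) and (15) give

$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le C\gamma^n(\kappa^q\lambda^n+1)+C\kappa^p.$$

Choose $n=\lfloor q\ell/\log\lambda\rfloor$, so that $\kappa^q\lambda^n\le1$. Since $\ell\ge Q\to\infty$, we have $n=(2q+o(1))\ell/\log Q\to\infty$. Also $n=o(\ell)$, so eventually $\kappa^p\le\gamma^n$. This proves (b). ∎

## D Proof of Theorem 3

### D.1 The environment

Let $S=\mathbb S^k\times[0,1]$, with states $(\omega,z)$. The context is $\omega$, on which $SO(k+1)$ acts by rotation. Episodes start at $z=0$. For a constant $a^*>0$, the action $a$ leads to the state $(\omega,z')$ and earns the reward $-z'$, where

$$z'=\min\{1,|a-a^*|\}.$$

This CMDP has $L_T=L_R=1$, $\pi^*\equiv a^*$ and $J^{\pi^*}=0$. The set $X=\mathbb S^k\times\{0\}$ is a single orbit, with invariant measure $\sigma$. The training contexts are those that occur in $D$, and the testing context is uniform on the rest, so $d^*=\sigma$.

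Since $L_G$ is proportional to $a^*$, we can fix $a^*$ with $\gamma(1+L_G)<1$. For $k=1$ and equally spaced contexts, this is a GTI-ZSPT in the original sense.

### D.2 Lower bounds on the imitation error

We first record three inequalities for a single orbit. If $u\in\mathcal H$ vanishes on $D$, then $\langle e,u\rangle_{\mathcal H}=\langle\pi_G,u\rangle_{\mathcal H}=w\int u\,d\sigma$. Together with (7) and (4), this gives

$$\int|e|\,d\sigma\ge\frac{\|e\|_{\mathcal H}^2}{|w|}\ge\frac{|w|\big(\int u\,d\sigma\big)^2}{\|u\|_{\mathcal H}^2},\qquad\mathrm{sd}\,Z(x)\ge\frac{|u(x)|}{\|u\|_{\mathcal K}},\tag{16}$$

where the last inequality requires $u\in\mathcal H_{\mathcal K}$.

For a standard normal $\xi$ and $v\ge0$, we have $\mathbb P(|b+v\xi|\ge|b|+v)\ge\mathbb P(\xi\ge1)$. For small $\kappa$, Lemmas 2 and 4 give $|e|+\mathrm{sd}\,Z\le1$ on $X$. All rewards are nonpositive, so the first reward alone yields

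$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c\int\Big(|e|+\frac{\mathrm{sd}\,Z}{\sqrt N}\Big)d\sigma.\tag{17}$$

**Proof of (a).** Since $|D|\le C_0\kappa^{-k}$, we can choose $\varepsilon=c\kappa$ so that

$$X_0=\{x\in X:\mathrm{dist}(x,D)\ge\varepsilon\}$$

has $\sigma(X_0)\ge\frac12$. Let $\beta\ge0$ be smooth, supported in the open unit ball of $\mathbb R^d$, and equal to $1$ on the ball of radius $\frac12$. For $x\in X_0$, the function $\beta_x=\beta((\cdot-x)/\varepsilon)$ vanishes on $D$.

A sum of $n$ such bumps with disjoint supports has $H^t(\mathbb R^d)$ norm at most $C\sqrt n\,\varepsilon^{d/2-t}$. This follows by scaling for integer $t$, and by interpolation for all $t\ge0$. Using one bump in (16) gives

$$\mathrm{sd}\,Z(x)\ge c\kappa^{r+1}\qquad(x\in X_0).\tag{18}$$

Next, let $u$ be the sum of the bumps over a maximal $2\varepsilon$-separated subset of $X_0$. This subset has size $n\asymp\varepsilon^{-k}$. Hence $\int u\,d\sigma\ge c$ and $\|u\|_{\mathcal H}\le C\kappa^{-r-k/2}$. By (16), $\int|e|\,d\sigma\ge c\kappa^{2r+k}$. Now apply (17). ∎

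**Proof of (c).** Let $S=X=U=\mathbb S^1$. The state is uniform at test time and never changes, and the reward is $-\min\{1,|a-1|\}$.

Put $c_n=n^{-r}j^{-2}$ if $n=2^j$ with $j\ge1$, and $c_n=2^{-n}$ otherwise. Consider a network with one frozen hidden layer whose weights are uniform on $\mathbb S^1$, and a trained output layer with standard Gaussian initialisation. Its activation is $1+\sqrt2\sum_{n\ge1}c_n\mathsf T_n$, where $\mathsf T_n$ are the Chebyshev polynomials. In angular coordinates,

$$\Theta(t,t')=\mathcal K(t,t')=1+\sum_{n\ge1}c_n^2\cos n(t-t').$$

The functions $1$, $c_n\cos nt$ and $c_n\sin nt$ form an orthonormal basis of $\mathcal H$. Since $\sum_nn^rc_n<\infty$ and $r\ge1$, condition $(\mathrm H_r)$ holds and the parameter derivatives are uniformly Lipschitz in the state. Moreover, $w=1$, $\pi_G\equiv1$ and $L_G=0$.

For the cyclic subgroup of order $n=2^j$, we have $\kappa=2\sin(\pi/2n)$ and $c_n\asymp\kappa^r\ell^{-2}$. The function $u=1-\cos nt$ vanishes on $D$, has mean $1$, and has squared norm $1+c_n^{-2}\le2c_n^{-2}$. Equations (16) and (17) give

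$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c\big(c_n^2+c_n/\sqrt N\big).\qquad∎$$

### D.3 Instability of small ensembles

**Proof of (b).** The upper bound is Theorem 2(b). For the lower bound, let $Q=\ell/N\to\infty$.

*A component that training does not change.* The function $h(\omega,z)=z$ lies in $\mathcal H_{\mathcal K}$. Expanding $f$ in an orthonormal basis of $\mathcal H_{\mathcal K}$ that starts with $h/\|h\|_{\mathcal K}$ gives

$$f=\xi h/\|h\|_{\mathcal K}+f',$$

where $\xi$ is standard normal and independent of $f'$. Since $h$ vanishes on $X$, we have $I_Dh=0$. Thus $Z=\xi h/\|h\|_{\mathcal K}+Z'$, where $Z'=f'-I_Df'$. On $X$, the process $Z'$ equals $Z$. By independence, its increments have no larger variance than those of $Z$, so they satisfy (12).

Fix a context $\omega$ with $(\omega,0)\in X_0$, and write

$$\hat\pi(\omega,z)-a^*=F(z)+\frac{\xi z}{\|h\|_{\mathcal K}\sqrt N},$$

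where the process $F$ is independent of $\xi$.

*Control of the other components.* By (18), the Gaussian variable $F(0)$ has standard deviation at least $c\kappa^q/\sqrt N$. Its density is bounded accordingly. So, after decreasing $c$, with probability at least $\frac34$,

$$|F(0)|\ge\delta:=c\kappa^q/\sqrt N.\tag{19}$$

We have $\kappa^p\le\rho$, because $2r+k\ge r+\frac32$. By (11) and Lemma 7(ii), with probability at least $\frac34$,

$$|F(z)-F(0)|\le M(z+\rho)\quad\text{for all }z\in[0,1],\qquad M=C\Big(1+\sqrt{\frac{\log(2+\ell)}N}\Big).\tag{20}$$

Since $\log(2+\ell)\le C\sqrt\ell$ and $N\ge1$, we have $M\le CQ^{1/4}$. Put $L=\sqrt Q/\log Q$. For large $Q$, we have $L\ge2M+1$. As $N\le\ell$, we also have $\rho\le\delta\le1$.

*Growth of the error.* Consider the event on which (19) and (20) hold and $\xi\ge2L\|h\|_{\mathcal K}\sqrt N$. By independence, its probability is at least

$$\tfrac12\exp(-CNL^2)=\tfrac12\exp\big(-C\ell/\log^2Q\big).$$

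On this event, let $(\omega,z_t)$ be the student's trajectory. If $z_1=1$, the episode loses at least $1$. Otherwise $z_1=|F(0)|\ge\delta\ge\rho$, and every $z\in[z_1,1]$ satisfies

$$|F(z)|\le(2M+1)z\le Lz,\qquad\text{so that}\qquad|\hat\pi(\omega,z)-a^*|\ge Lz.$$

By induction, $z_{t+1}\ge\min\{1,L^tz_1\}$. Hence $z_{n+1}=1$ for

$$n=\Big\lceil\frac{\log(1/\delta)}{\log L}\Big\rceil=(2q+o(1))\frac{\ell}{\log Q}.$$

Here we used $\log(1/\delta)=q\ell+O(\log\ell)$ and $\log L=(\frac12+o(1))\log Q$. In either case, the episode loses at least $\gamma^n$.

All these estimates are uniform in $\omega$. Integrating over $X_0$ gives

$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\tfrac14\gamma^n\exp\big(-C\ell/\log^2Q\big)=\gamma^{(2q+o(1))\,\ell/\log Q}.\qquad∎$$
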